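\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\sK}{\mathbb{K}}
\newcommand{\sV}{\mathbb{V}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Short Proof of the Arbitrary-Depth Universal Approximation
Theorem for Operator Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Becquey, Halikias, Mallory, and Townsend proved that neural networks
(NNs) with truncated inputs uniformly approximate continuous nonlinear
operators on compact sets, with width five for non-polynomial activation
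functions and width six for non-affine polynomials. We give a short,
self-contained proof that treats both cases at once and invokes no earlier
approximation theorem. It rests on one observation: a layer of two neurons
can merge two points of a finite set of positive numbers while fixing zero
and keeping the set positive. The proof also lowers the width to three, and
it only requires the activation function to be non-affine and to have a
nonzero derivative at one point.
\end{abstract}

\section{Introduction}

An operator neural network (NN) approximates a nonlinear operator $G$ by
predicting $G(u)(\by)$ from a point $\by\in\R^n$ and the values of $u$ at
finitely many sensors $x_1,\ldots,x_m$. Chen and Chen~\cite{chen} proved a
universal approximation theorem (UAT) for shallow operator NNs of
unrestricted width. A UAT of fixed width has to cope with the growth of $m$
as the error tolerance shrinks. Yu, Becquey, Halikias, Mallory, and
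Townsend~\cite{yu} dealt with this by truncating each input to finitely many
digits. Their main theorem~\cite[Theorem~3.5]{yu} concerns an activation
function $\sigma$ that is continuously differentiable at some point where its
derivative is nonzero. It states that NNs with truncated inputs are universal
at width five if $\sigma$ is non-polynomial and at width six if $\sigma$ is
non-affine, with $m$ independent of $\sigma$. We give an elementary proof of
this theorem.

In Section~\ref{sec:finite}, we fit arbitrary values on a finite set with a
NN of width three. Two neurons per layer, by merging points repeatedly,
compute the indicator of the leftmost point of a finite subset of $\R$. With
a third neuron, we can move that point anywhere while barely disturbing the
others. We start with all the points to the left of all their targets and
move them into place one at a time. In Section~\ref{sec:operator}, a single
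compactness argument reduces the operator problem to this finite one.

The proof in~\cite{yu} begins with the UAT of~\cite{chen}, packs the truncated
inputs into one number, and recovers them with approximate decoders inside a
second network. Both the decoders and that network come from the deep narrow
UAT of Kidger and Lyons~\cite{kidger}. That result in turn uses the classical
UAT~\cite{pinkus} for non-polynomial $\sigma$, and the Stone--Weierstrass
theorem together with networks for products and reciprocals for polynomial
$\sigma$.

Known ideas already shorten this route. Instead of decoding quantized inputs,
one can memorize the answer for each of them, as Park, Yun, Lee, and
Shin~\cite{park} and Shen, Yang, and Zhang~\cite{shen} do for functions on
$\R^d$. Memorizing with the one-variable case of~\cite{kidger}, as
in~\cite{park}, gives width three for continuous non-polynomial $\sigma$ and
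width four for polynomials, but it leaves the work inside~\cite{kidger}.
Alternatively, one can rearrange the wide interpolating NNs of
Pinkus~\cite[Theorem~5.1]{pinkus} and of Constantinescu and
Popescu~\cite{constantinescu} into narrow ones. The argument
in~\cite{constantinescu} uses mollification, derivatives of high order, a
Vandermonde system, and an extra step for polynomials. Lemma~\ref{lem:step}
below removes the need for all of these tools.

We borrow the strategy of quantizing and memorizing from~\cite{park,shen}, the
approximate identity~\eqref{eq:identity} from~\cite[Lemma~4.1]{kidger}, and
the standard projection of a finite set to a line from~\cite{pinkus}. The
closest precedent for Section~\ref{sec:finite} is the work of Hern\'andez and
Zuazua~\cite{hernandez}, who memorize data at width two by merging points and
then steering them to their labels. Their merging needs an activation function
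that, like the ReLU, vanishes on an interval. Step functions are also the
basic tool of Shin, Kim, Hwang, and Park~\cite{shin}, who find minimum widths
for $L^p$ approximation under the hypothesis that NNs of width one approximate
a step. They verify this hypothesis for non-affine analytic functions and for
certain piecewise smooth ones. To our knowledge, the two-neuron merging
argument for a general activation function is new.

Throughout, a \emph{$\sigma$-activated NN} with $L\geq0$ hidden layers is a map
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\]
where the $A_j$ are affine maps between Euclidean spaces and $\sigma:\R\to\R$
acts on each coordinate. Its \emph{width} is the largest number of neurons in
a hidden layer. Since adjacent affine maps combine, composing two NNs of width
at most $w$ gives a NN of width at most $w$. Two NNs with equally many hidden
layers can be run side by side, at the cost of adding their widths.
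Following~\cite{yu}, a \emph{NN with truncated inputs} first replaces each
input $x$ by $\floor{10^\kappa x}$, where $\kappa$ is an integer, and this
step is not counted in the width.

\paragraph{Main Contributions.}
We construct an exact step function on a finite set with two neurons per layer
(see Lemma~\ref{lem:step}) and use it to fit finite data with three (see
Theorem~\ref{thm:finite}). From this we obtain the main theorem of~\cite{yu},
with a smaller width and weaker hypotheses (see Theorem~\ref{thm:main}). The
only analysis needed is the chain rule at one point and the existence of
finite subcovers.

\section{Fitting Finite Data with Narrow Neural Networks}\label{sec:finite}

In this section, $\sigma:\R\to\R$ is non-affine and differentiable at a point
$\alpha$ with $\sigma'(\alpha)\neq0$, and all NNs are $\sigma$-activated. We
may replace $\sigma$ by
$x\mapsto(\sigma(\alpha+x)-\sigma(\alpha))/\sigma'(\alpha)$, because these
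affine changes are absorbed by the weights and biases. Thus, we assume that
\[
\sigma(0)=0,\qquad \sigma'(0)=1,\qquad \sigma\text{ is not the identity}.
\]
By the chain rule, the $L$-fold composition $\sigma^{\circ L}$ also has value
$0$ and derivative $1$ at the origin. Hence, for every $L\geq1$ and $x\in\R$,
\begin{equation}\label{eq:identity}
\iota_{L,\delta}(x):=\frac{\sigma^{\circ L}(\delta x)}{\delta}
\longrightarrow x\qquad\text{as }\delta\to0^+.
\end{equation}
The function $\iota_{L,\delta}$ is a NN of width one with $L$ hidden layers.

\subsection{Merging Points: a Step Function of Width Two}

\begin{lemma}\label{lem:step}
For every nonempty finite set $P\subset(0,\infty)$, there is a NN $g:\R\to\R$
of width at most two such that $g(0)=0$ and $g(t)=1$ for all $t\in P$.
\end{lemma}

\begin{proof}
We use induction on $\abs{P}$. If $P=\{p\}$, take
$g(t)=\sigma(\delta t)/\sigma(\delta p)$ for a small $\delta>0$. Otherwise,
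pick $p_1<p_2$ in $P$ and let $\lambda=p_1/p_2\in(0,1)$. There is an $x$ with
$\sigma(\lambda x)\neq\lambda\sigma(x)$, since otherwise every $x$ would
satisfy
\[
\sigma(x)=\lambda^{-k}\sigma(\lambda^kx)\longrightarrow x
\qquad\text{as }k\to\infty,
\]
and $\sigma$ would be the identity. With $a=x/p_2$, the ratio $\sigma(at)/t$
therefore takes different values at $p_1$ and $p_2$. By~\eqref{eq:identity},
we can fix $\delta$ so small that $\iota:=\iota_{1,\delta}$ is positive on $P$
and $\rho(t):=\sigma(at)/\iota(t)$ is not constant on $P$.

Let $p$ minimize and $q$ maximize $\rho$ over $P$, so that $\rho(p)<\rho(q)$.
Define
\[
A(t)=\sigma(at)-\rho(p)\,\iota(t),\qquad
B(t)=\rho(q)\,\iota(t)-\sigma(at),\qquad t\in\R.
\]
On $P$, both functions are nonnegative and their sum is positive. Since
$A(p)=B(q)=0$, we have $B(p)>0$ and $A(q)>0$. Consequently,
\[
h(t):=\frac{A(t)}{A(q)}+\frac{B(t)}{B(p)}
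\]
is positive on $P$, with $h(0)=0$ and $h(p)=h(q)=1$. It is a linear
combination of the two neurons $\sigma(at)$ and $\sigma(\delta t)$. The set
$h(P)\subset(0,\infty)$ has fewer points than $P$, so the induction hypothesis
gives a NN $\tilde g$ for $h(P)$. Take $g=\tilde g\circ h$.
\end{proof}

Geometrically, the vectors $(\iota(t),\sigma(at))$ for $t\in P$ generate a cone
in the right half-plane, and $h$ applies the linear functional that equals one
at two outermost vectors. For example, if $\sigma(t)=t+t^2$, then
$\{p,q\}=\{\min P,\max P\}$ and $h(t)=t(p+q-t)/(pq)$.

\subsection{Moving the Leftmost Point to Its Target}

\begin{theorem}\label{thm:finite}
Let $T\subset\R^d$ be finite, $f:T\to\R$, and $\eta>0$. There is a NN
$s:\R^d\to\R$ of width at most three such that $\abs{s(\bt)-f(\bt)}<\eta$ for
all $\bt\in T$.
\end{theorem}

\begin{proof}
We may assume that $N:=\abs{T}\geq2$, since constants are NNs. Let
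$\mu=\min_Tf-\eta$. Finitely many hyperplanes cannot cover $\R^d$, so some
linear functional is injective on $T$. Subtracting a large constant from it
and numbering the points of $T$ suitably, we get an affine map $s_0$ with
$s_0(\bt_1)<\cdots<s_0(\bt_N)<\mu$. For $k=1,\ldots,N$, we construct a NN
$s_k$ of width at most three such that
\begin{equation}\label{eq:invariant}
\abs{s_k(\bt_i)-f(\bt_i)}<\eta\quad\text{for }i\leq k,\qquad
s_k(\bt_{k+1})<\cdots<s_k(\bt_N)<\mu,
\end{equation}
where the second condition is void for $k=N$. Then $s=s_N$ proves the theorem.

Suppose that $s_{k-1}$ has been constructed, and write $v_i=s_{k-1}(\bt_i)$.
We have $v_i>\mu>v_k$ for $i<k$, and $v_i>v_k$ for $i>k$. Thus,
Lemma~\ref{lem:step} applies to $P=\{v_i-v_k:i\neq k\}$. Let $g$ be the
resulting NN and $L$ its number of hidden layers. Running $\iota_{L,\delta}$
beside $g$ shows that
\[
M_\delta(v):=\iota_{L,\delta}(v)
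+\bigl(f(\bt_k)-v_k\bigr)\bigl(1-g(v-v_k)\bigr)
\]
is a NN of width at most three. As $\delta\to0^+$, we have
$M_\delta(v_k)\to f(\bt_k)$ and $M_\delta(v_i)\to v_i$ for $i\neq k$,
by~\eqref{eq:identity}. Since~\eqref{eq:invariant} consists of finitely many
strict inequalities, it holds for $s_k=M_\delta\circ s_{k-1}$ once $\delta$ is
small enough.
\end{proof}

Each $g$ is chosen after all earlier layers have been fixed, so it is evaluated
at exactly the points for which it was built. For this reason, no error has to
be tracked through $g$, and $\sigma$ need not be continuous away from
$\alpha$.

\section{Construction of an Operator Neural Network of Width Three}
\label{sec:operator}

We work in the setting of~\cite{yu}. Let $\sK_1$ be a compact subset of a
Banach space, and let $\sK_2\subset\R^n$ and $\sV\subset\mathcal C(\sK_1)$ be
compact. We take these sets to be nonempty, and $\mathcal C(\sK)$ denotes the
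real continuous functions on $\sK$ with the uniform norm. Let
$G:\sV\to\mathcal C(\sK_2)$ be continuous.

\subsection{Choosing the Sensors and the Truncation}

Given sensors $x_1,\ldots,x_m\in\sK_1$ and $\kappa\in\sN$, the truncated input
belonging to $(u,\by)\in\sV\times\sK_2$ is
\[
Q(u,\by):=\bigl(\floor{10^\kappa u(x_1)},\ldots,\floor{10^\kappa u(x_m)},
\floor{10^\kappa y_1},\ldots,\floor{10^\kappa y_n}\bigr)\in\mathbb Z^{m+n}.
\]
The range of $Q$ is finite because $\sV$ and $\sK_2$ are bounded.

\begin{lemma}\label{lem:sensors}
For every $\eta>0$, there are $x_1,\ldots,x_m\in\sK_1$ and $\kappa\in\sN$ such
that $Q(u,\by)=Q(u',\by')$ implies $\abs{G(u)(\by)-G(u')(\by')}<\eta$.
\end{lemma}

\begin{proof}
The map $(u,\by)\mapsto G(u)(\by)$ is continuous. Hence, the pairs
$((u,\by),(u',\by'))$ with $\abs{G(u)(\by)-G(u')(\by')}\geq\eta$ form a compact
subset $C$ of $(\sV\times\sK_2)^2$. The two members of such a pair are
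distinct, so $C$ is covered by the open sets
\[
O(x,\kappa):=\bigl\{\abs{u(x)-u'(x)}>10^{-\kappa}\ \text{ or }\
\|\by-\by'\|_\infty>10^{-\kappa}\bigr\},\qquad x\in\sK_1,\ \kappa\in\sN.
\]
Take a finite subcover $O(x_1,\kappa_1),\ldots,O(x_m,\kappa_m)$ with $m\geq1$,
and let $\kappa=\max_j\kappa_j$. Numbers that differ by more than
$10^{-\kappa}$ have different truncations, so $Q(u,\by)\neq Q(u',\by')$ for
every pair in $C$.
\end{proof}

\subsection{Assembling the Operator NN}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$, there are $x_1,\ldots,x_m\in\sK_1$ with the
following property. Whenever $\sigma:\R\to\R$ is non-affine and has a nonzero
derivative at some point, there is a $\sigma$-activated NN with truncated
inputs $F:\R^{m+n}\to\R$, of width at most three, such that
\[
\abs{G(u)(\by)-F(u(x_1),\ldots,u(x_m),\by)}<\varepsilon,
\qquad u\in\sV,\quad\by\in\sK_2.
\]
\end{theorem}

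\begin{proof}
Choose the sensors and $\kappa$ by Lemma~\ref{lem:sensors} with
$\eta=\varepsilon/2$. This choice does not involve $\sigma$. Let $T$ be the
finite range of $Q$. For each $\bt\in T$, pick
$(u_\bt,\by_\bt)\in Q^{-1}(\bt)$ and set $f(\bt)=G(u_\bt)(\by_\bt)$. Let $s$ be
the NN given by Theorem~\ref{thm:finite} for $f$ and $\eta$, and let $F$ be
truncation followed by $s$. For any $(u,\by)$, put $\bt=Q(u,\by)$. Then
$F(u(x_1),\ldots,u(x_m),\by)=s(\bt)$, and
\[
\abs{G(u)(\by)-s(\bt)}\leq\abs{G(u)(\by)-f(\bt)}+\abs{f(\bt)-s(\bt)}
<\varepsilon.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} contains both cases of~\cite[Theorem~3.5]{yu}, including
the independence of $m$ from $\sigma$. Indeed, a non-polynomial function is
non-affine, and adding neurons with zero outgoing weights brings the width to
exactly five or six. The UATs for functions
in~\cite[Theorems~3.3 and~3.4]{yu}, which are ingredients of the original
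proof, now follow as a special case.

\begin{corollary}
Let $\sigma$ be as in Theorem~\ref{thm:main} and let $\sK\subset\R^n$ be
compact. Every $f\in\mathcal C(\sK)$ is a uniform limit on $\sK$ of
$\sigma$-activated NNs with truncated inputs of width at most three.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\sK_2=\sK$, $\sV=\{0\}$, and $G(0)=f$. The
sensor inputs are zero and can be deleted.
\end{proof}

\section{Conclusion}

Truncation turns operator approximation into a problem about finitely many
points (see Lemma~\ref{lem:sensors}), and that problem is solved by merging
points and moving them one at a time (see Lemma~\ref{lem:step} and
Theorem~\ref{thm:finite}). This proves the arbitrary-depth operator UAT
of~\cite{yu} at width three, by one argument for all admissible activation
functions (see Theorem~\ref{thm:main}). As in~\cite{yu}, the result concerns
existence and does not give an efficient network. If $Q$ takes $N\geq2$ values,
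then our NN has at most $N(N-1)$ hidden layers, but $N$ can be exponential in
$m+n$ and we give no bound on the weights. We also do not claim that width
three is optimal.

\end{document}
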